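\documentclass[pre,preprint,amsfonts,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.}\ }{\hfill$\square$\par\medskip}

\newcommand{\CN}{\mathcal{C_N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Modules and Hubs Asymptotically Maximize Neural Complexity near Instability in Linear Networks with Bounded Afferent Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The neural complexity of Tononi, Sporns and Edelman was designed to be largest in systems that are both segregated and integrated. Barnett, Buckley and Bullock [Phys. Rev. E \textbf{83}, 041906 (2011)] expressed it in terms of short cycles for weakly coupled linear networks, and found that a peak between the two extremes is far from automatic. Which networks maximize the measure at strong coupling is a question that their expansion cannot reach.

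We answer this question asymptotically for directed Ornstein-Uhlenbeck networks with weights of either sign, no self-connections, and total absolute afferent weight at most $w$ per node, as $w$ approaches the stability boundary $1$. With $L=\ln[1/(1-w)]$, the maximal complexity on $n\ge L^2$ nodes is $n(n+1)[\frac14(2^{1/3}-2^{-1/3})^2L+O(\ln L)]$. We also determine, to leading order, the maximal complexity at each value of the entropy. This curve has a single interior peak. In every sequence of networks that asymptotically attains the peak, about $76.6\%$ of the nodes form nearly autonomous reciprocal pairs, and the other $23.4\%$ are hubs whose in-degree diverges. A cap on individual weights replaces the pairs by larger cliques, and the fraction of hubs remains positive. For a fixed graph with continuously distributed positive weights, normalized to afferent total $w$, we show that the leading term of the complexity as $w\to1$ is determined by vertex-disjoint paths and does not depend on the weight distribution.
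\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Nervous systems contain specialized groups of units whose activity is nevertheless combined into a coherent whole. Tononi, Sporns and Edelman \cite{tse94} proposed to quantify this by the \emph{neural complexity} $\CN$, an average of the mutual information between a subsystem and its complement. The measure was meant to peak between complete independence and complete uniformity. It is natural to ask what a network at that peak looks like.

Sporns \emph{et al.} \cite{ste00} approached the question by evolutionary search, and obtained dense groups of nodes joined by a few bridges. After a first analysis by De Lucia \emph{et al.} \cite{del05}, Barnett, Buckley and Bullock put the underlying Gaussian model on a continuous time footing \cite{bbb09} and expanded its complexity in graph motifs \cite{bbb11}. To third order in the coupling, the mean complexity of a randomly weighted graph depends on its edges, reciprocal connections and $3$-cycles. In their ring lattice example an intermediate peak appears only under rather special conditions. Walk expansions have since been obtained for transfer entropy \cite{nov20}, synchronizability \cite{liz23} and the O-information \cite{cap25}.

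Less is known about maximizers. The closest rigorous work is that of Buzzi and Zambotti \cite{bz09a,bz09b}, who found the asymptotic maximum of the complexity, at each entropy, over \emph{all} joint laws of many discrete variables. Their optimal laws have sparse random supports, and no network is involved. For network models, Arsiwalla \emph{et al.} \cite{amv17} showed in examples that integrated information grows sharply near instability, and Zamora-L\'opez \emph{et al.} \cite{zam16} found numerically that modules and hubs both raise a different measure of complexity.

Here we maximize $\CN$ in the model of \cite{bbb09,bbb11}, over networks without self-connections in which each node receives total absolute weight at most $w$, in the limit $w\to1$. We begin with a fixed graph carrying random positive weights, and show that in this limit disjoint paths take over the role that short cycles play at weak coupling (Theorem~\ref{thm:paths}). We then bound the complexity of an arbitrary signed network in terms of its entropy, uniformly in the size of the network, and show that sufficiently large excitatory networks attain the bound to leading order (Theorem~\ref{thm:peak}). The bound has a unique interior maximum. Finally we show that any sequence of networks approaching this maximum consists of small, nearly autonomous modules together with hubs, in proportions that we compute (Theorem~\ref{thm:structure}). In this regime, therefore, maximizing the measure forces both segregation and integration.

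We illustrate the results with a network of nine nodes, in which a single hub already improves on disconnected pairs for every $w\ge0.995$.

\section{Neural complexity}\label{sec:ncomp}

For a stationary process on the node set $V=\{1,\dots,n\}$, the neural complexity is \cite{tse94}
\begin{equation}\label{eq:def}
\CN=\sum_{k=1}^{n-1}\Big(\langle H\rangle_k-\frac kn H\Big),
\end{equation}
where $H$ is the entropy of the state at a given time and $\langle H\rangle_k$ is the mean entropy of a subsystem of $k$ nodes.

\subsection{The model and its normalization}

Let $C_{ij}$ be the weight of the connection from node $i$ to node $j$. Following \cite{bbb09,bbb11}, the row vector of activations obeys
\begin{equation}\label{eq:ou}
d\mathbf X=-\mathbf X\,(I-C)\,dt+d\mathbf W ,
\end{equation}
with $\mathbf W$ a standard Wiener process. A maximization problem needs a bound on the weights. As in the early numerical studies \cite{tse94,ste00}, we limit the input to each node. Fix an integer $d\ge1$ and let $0<w<1$. We call $C$ \emph{admissible} if, for all $i$ and $j$,
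\begin{equation}\label{eq:adm}
C_{jj}=0,\qquad \sum_l|C_{lj}|\le w,\qquad |C_{ij}|\le w/d .
\end{equation}
The main case is $d=1$, where the last condition is redundant. Larger $d$ models a cap on single connections. The spectral radius of an admissible matrix is at most $w$, so \eqref{eq:ou} has a stationary Gaussian law, with covariance matrix $\Omega$. Throughout,
\begin{equation}
m=d+1,\qquad \eps=1-w,\qquad L=\ln(1/\eps),\qquad \delta=(\ln L)/L .
\end{equation}
Except in Section~\ref{sec:paths}, constants in $O(\cdot)$ depend on $d$ alone. In particular they do not depend on $n$ or $C$.

Put $B=C^\T$, $M=I-B$ and $G=2\Omega$. Row $i$ of $B$ lists the afferent weights of node $i$, and
\begin{equation}\label{eq:lyap}
MG+GM^\T=2I,\qquad G=2\int_0^\infty e^{-tM}e^{-tM^\T}dt .
\end{equation}
We write $Y$ for a centered Gaussian column vector with covariance $G$, and $G_S$ for the principal submatrix on $S\subseteq V$.

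\subsection{The entropy profile}

Let $\E_q$ denote the average over a random set $S$ that contains each node independently with probability $q$. Define
\begin{equation}
h(q)=\frac1{nL}\,\E_q\ln\det G_S,\qquad \sigma=h(1),\qquad \chi=\frac{2\,\CN}{n(n+1)L}.
\end{equation}
Thus $\sigma$ is the entropy per node in excess of that of the uncoupled system, in units of $L/2$, and $\chi$ is the normalized complexity. Terms of the entropy proportional to the size of the subsystem cancel in \eqref{eq:def}. Since $\int_0^1\binom nk q^k(1-q)^{n-k}dq=1/(n+1)$ for every $k$, we obtain
\begin{equation}\label{eq:chi}
\chi=\int_0^1h(q)\,dq-\frac\sigma2 .
\end{equation}
This representation, and the idea of maximizing complexity by bounding an entropy profile, are due to Buzzi and Zambotti \cite{bz09a,bz09b}.

To bound $h$ we use the chain rule: for any ordering of $S$, $\ln\det G_S$ is the sum of the logarithms of the variances of the $Y_x$, $x\in S$, each conditioned on its predecessors. Each such variance is at most the error variance of any linear predictor built from those predecessors.

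\subsection{Covariance estimates}

\begin{lemma}\label{lem:cov}
Let $C$ be admissible.
\begin{enumerate}
\item[(a)] $\Var Y_i\le1/\eps$ for all $i$.
\item[(b)] $G\succeq I/n$, $\det G\ge1$, and $\ln\det G_S\le\ln\det G+n$ for all $S$.
\item[(c)] If $a$ is a row vector and $b=aM$, then $\Var(bY)\le\|a\|_1\|b\|_1$. In particular $\Var (MY)_i\le2$.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Since $G=I+\frac12(BG+GB^\T)$, we have $\max|G_{ij}|\le1+w\max|G_{ij}|$.

(b) Multiplying \eqref{eq:lyap} by $G^{-1}$ and taking traces gives $\tr G^{-1}=\tr M=n$. This yields the first claim and, by the inequality of arithmetic and geometric means, the second. For the third, $\det G_S=\det G\cdot\det(G^{-1})_{V\setminus S}$, and $\ln\det(G^{-1})_{V\setminus S}\le\tr (G^{-1})_{V\setminus S}\le n$.

(c) By \eqref{eq:lyap}, $MG=I+Q$ and $GM^\T=I-Q$ with $Q$ antisymmetric. Evaluating $MGM^\T$ in two ways gives $MQ+QM^\T=M-M^\T$, that is,
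\[
2Q=B(Q-I)+(Q+I)B^\T .
\]
Let $\mu=\max|Q_{ij}|$. The diagonal of $Q$ vanishes, so the entries of $Q\pm I$ have modulus at most $\max(1,\mu)$. Hence $\mu\le w\max(1,\mu)$, which forces $\mu\le w$. All entries of $MG$ therefore have modulus at most $1$, and $bGb^\T=a(MG)b^\T\le\|a\|_1\|b\|_1$.
\end{pf}

It follows that $0\le\sigma\le1$. The matrix $Q$ is the familiar irreversible circulation of a linear diffusion \cite{tt74,kat05}. The point of (c) is that $Q$ stays bounded while $G$ diverges, however far $C$ is from being symmetric.

We apply (c) through the \emph{afferent walk}. This Markov chain steps from $i$ to $j$ with probability $|B_{ij}|$, and dies with the remaining probability, which is at least $\eps$. For $U\subseteq V$ and $u,x\in U$, let $\Gamma_U(u,x)$ be the expected number of visits to $x$, including time zero, made by the walk from $u$ before it leaves $U$ or dies.

\begin{lemma}\label{lem:pred}
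Let $C$ be admissible and $u\in U\subseteq V$. There are coefficients $c_z$, $z\notin U$, such that $|c_z|$ is at most the probability that the walk from $u$ first leaves $U$ by a step to $z$, and
\[
\Var\Big(Y_u-\sum_{z\notin U}c_zY_z\Big)\le2\sum_{x\in U}\Gamma_U(u,x).
\]
\end{lemma}

\begin{pf}
Let $a$ be row $u$ of $(M_U)^{-1}=\sum_{k\ge0}(B_U)^k$, extended by zero. Then $|a_x|\le\Gamma_U(u,x)$. On $U$ the vector $b=aM$ is the indicator of $u$. For $z\notin U$ put $c_z=-b_z=\sum_{x\in U}a_xB_{xz}$. Then $|c_z|\le\sum_x\Gamma_U(u,x)|B_{xz}|$, which is the stated probability. Hence $\|b\|_1\le2$, and Lemma~\ref{lem:cov}(c) applies.
\end{pf}

\section{Relating complexity near instability to graph structure}\label{sec:paths}

In \cite{bbb11} the complexity of a graph is defined by averaging over independent random weights on its edges. We first evaluate this average as $w\to1$, since the answer shows what a good network has to do.

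Let $A$ be the adjacency matrix of a directed graph without self-connections. Let the $W_{ij}$ be independent, with a common density on $(0,\infty)$, and set
\begin{equation}\label{eq:rand}
C_{ij}=w\,\frac{W_{ij}A_{ij}}{\sum_lW_{lj}A_{lj}} ,
\end{equation}
with $C_{ij}=0$ if $j$ has no afferents. A \emph{source} is a strongly connected component with at least two nodes that receives no edge from outside. Let $r(S)$ be the largest number of vertex-disjoint directed paths that start in distinct sources and end in $S$. A single node counts as a path, so $r(V)$ is the number of sources.

\begin{theorem}\label{thm:paths}
For a fixed graph with weights \eqref{eq:rand}, almost surely and in the mean over the weights,
\[
\lim_{w\to1}\chi=\frac1n\int_0^1\big[\E_q\,r(S)-q\,r(V)\big]\,dq .
\]
\end{theorem}

The function $r$ is the rank function of a gammoid. The identification of generic ranks with disjoint paths, used in the second half of the proof, goes back to Mason \cite{mas72} and Lindstr\"om \cite{lin73}. Its counterpart for static Gaussian models is trek separation \cite{std10}.

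\begin{pf}
Fix the weights and let $P=B/w$, which does not depend on $w$. The closed classes of the chain with transition matrix $P$ are the sources. Let $\Phi_{uj}$ be the probability that this chain, started at $u$, is absorbed in source $j$, and let $\pi$ be the matrix whose rows are the stationary laws of the sources. Then $e^{t(P-I)}$ converges exponentially fast to $\Pi=\Phi\pi$. Since $M=\eps I+w(I-P)$, Eq.~\eqref{eq:lyap} gives $G=\Pi\Pi^\T/\eps+O(1)$.

Let $\Phi_S$ consist of the rows of $\Phi$ indexed by $S$. As $\pi$ has full row rank, exactly $\rank\Phi_S$ eigenvalues of $G_S$ are of order $1/\eps$. The others are bounded above, and are at least $1/n$ by Lemma~\ref{lem:cov}(b). Thus $\ln\det G_S=L\rank\Phi_S+O(1)$.

We claim that $\rank\Phi_S=r(S)$ almost surely. The rows of $\Phi$ agree within each source, so we may contract each source to a node. By Menger's theorem, some set $Z$ of $r(S)$ nodes meets every path from a source to $S$. A walk from $S$ must visit $Z$ if it is absorbed in a source. By the Markov property, each row of $\Phi_S$ is a combination of rows of $\Phi_Z$, and so $\rank\Phi_S\le r(S)$.

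Conversely, take $r(S)$ disjoint paths, and consider the minor of $\Phi$ indexed by their endpoints and their sources. It is a rational function of the weights. As the weights on the paths tend to infinity, the walk from each endpoint follows its own path backwards with probability tending to one, and the minor tends to $\pm1$. It is therefore not identically zero, and so is almost surely nonzero.

Almost sure convergence now follows from \eqref{eq:chi}. Lemma~\ref{lem:cov} gives $-(\ln n)/L\le h\le1$ for all weights, so the mean converges too.
\end{pf}

Every strongly connected graph on $n\ge2$ nodes thus has $\CN\sim(n-1)L/4$, whatever its motif counts. At the other extreme, disjoint cliques of $m$ nodes have $\chi\to(m-1)/[2m(m+1)]$. Theorem~\ref{thm:paths} suggests that one can do better than cliques, since a node downstream of many sources can stand in for any one of them that $S$ misses. It does not, however, bound the maximum. An optimal network may grow with $L$, have weights of both signs, and have time scales everywhere between $1$ and $1/\eps$.

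\section{The complexity peak}\label{sec:peak}

Let
\begin{equation}
\psi_k(q)=kq-1+(1-q)^k,\qquad\psi=\psi_m .
\end{equation}
This is the expected number of nodes, beyond the first, that $S$ takes from a set of size $k$. It is strictly increasing in $k$ for $q>0$. For $0\le s\le1$ define the concave, Lipschitz function
\begin{equation}\label{eq:theta}
\Theta(s)=\int_0^1\min\{s,\;q-s\psi(q)\}\,dq-\frac s2 .
\end{equation}
Define $q_*\in(0,\frac12)$ and $\sigma_*\in(0,1/m)$ by
\begin{equation}\label{eq:qstar}
q_*+\int_0^{q_*}\psi(q)\,dq=\frac12,\qquad \sigma_*=\frac{q_*}{mq_*+(1-q_*)^m}.
\end{equation}

The function $\Theta$ has its unique maximum at $\sigma_*$, and $\Theta(\sigma_*)=q_*^2/2$. To see this, bound the minimum in \eqref{eq:theta} by its second entry for $q<q_*$ and by its first for $q>q_*$. By \eqref{eq:qstar} the terms in $s$ cancel, leaving $\Theta(s)\le q_*^2/2$. Equality requires the two entries to agree at $q_*$, which means $s=\sigma_*$. For that value equality does hold, because $q-s\psi(q)=(1-ms)q+s[1-(1-q)^m]$ increases with $q$.

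\begin{theorem}\label{thm:peak}
Fix $d\ge1$ and let $L\ge4d$.
\begin{enumerate}
\item[(a)] Every admissible network, of any size, satisfies
\[
0\le\sigma\le1/m+O(\delta),\qquad\chi\le\Theta(\sigma)+O(\delta).
\]
\item[(b)] For every $s\in[0,1/m]$ and $n\ge L^2$ there is an admissible network on $n$ nodes, with nonnegative weights, such that $\sigma=s+O(\delta)$ and $\chi=\Theta(s)+O(\delta)$.
\end{enumerate}
Consequently, for $n\ge L^2$, the maximum over admissible networks is
\begin{equation}\label{eq:max}
\max\CN=n(n+1)\Big[\frac{q_*^2}{4}\,L+O(\ln L)\Big].
\end{equation}
\end{theorem}

The curve starts at $\Theta(0)=0$ and ends at $\Theta(1/m)=(m-1)/[2m(m+1)]$, the value for disjoint cliques. For every $d$ its peak lies strictly between these ends. For $d=1$ we have $\psi(q)=q^2$ and $q_*^3+3q_*=\frac32$, so that
\begin{equation}
q_*=2^{1/3}-2^{-1/3}\approx0.4662,\qquad\sigma_*\approx0.3830,\qquad\Theta(\sigma_*)\approx0.1087 .
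\end{equation}
This exceeds the value $1/12$ for disjoint pairs by about $30\%$.

\subsection{Locating the modules}

The main step is to show that a network can have large entropy only if it contains many disjoint groups of nodes that largely duplicate one another. In the next lemma, the number $s_j$ records that the group $K_j$ holds its activity for a time of roughly $\eps^{-s_j}$. Call $T\subseteq V$ \emph{autonomous} if it contains all afferents of its members.

\begin{lemma}\label{lem:mod}
Let $C$ be admissible and $L\ge4d$. There are disjoint sets $K_j\subseteq V$, nodes $v_j\in K_j$ and numbers $s_j\in[0,1]$, indexed by a possibly empty set $\cD$, with the following properties.
\begin{enumerate}
\item[(a)] For every autonomous $T$,
\[
\ln\det G_T\le L\sum_{j\in\cD:\,v_j\in T}s_j+O(n\ln L).
\]
\item[(b)] $|K_j|\ge m$. If $|K_j|=m$, every node of $K_j$ receives total absolute weight at least $1-4d/L$ from $K_j$.
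\item[(c)] With $t_j=\min(1,2s_j)$, the set $K_j$ can be ordered so that, whenever $x$ precedes $y$,
\[
\ln\Var(Y_y\mid Y_x)\le(1-t_j)L+\ln(16L^6).
\]
\end{enumerate}
\end{lemma}

\begin{pf}
\emph{Step 1: localizing the walk.} Let $R_0$ contain each node independently with probability $1/L$. Let $N_u$ be the expected number, given $R_0$, of distinct nodes visited by the afferent walk from $u$ before it enters $R_0$ or dies. The $l$th distinct node of a fixed trajectory is counted with probability $(1-1/L)^l$. So the mean of $N_u$ over $R_0$ is at most $L$, and $N_u>L^2$ has probability at most $1/L$.

Let $R$ consist of $R_0$ and all $u$ with $N_u>L^2$, and fix an outcome with $|R|\le2n/L$. From any node outside $R$, the walk visits on average at most $L^2$ distinct nodes before it enters $R$ or dies.

\emph{Step 2: ordering the nodes.} We remove the deepest traps first, as in the theory of metastable Markov chains \cite{begk02}. Put $U_1=V\setminus R$. While $U_j$ is nonempty, write $\Gamma_j=\Gamma_{U_j}$, choose $v_j\in U_j$ to maximize $\Gamma_j(v_j,v_j)$, call the maximum $g_j$, and put $U_{j+1}=U_j\setminus\{v_j\}$. Then $1\le g_j\le1/\eps$. Define
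\[
s_j=(\ln g_j)/L,\qquad\cD=\{j:g_j\ge L^7\}.
\]
Let $p_j(x)$ be the probability that the walk from $v_j$ visits $x$ before it leaves $U_j$ or dies. By the choice of $v_j$ and by Step 1,
\begin{equation}\label{eq:green}
\Gamma_j(v_j,x)=p_j(x)\,\Gamma_j(x,x)\le p_j(x)\,g_j,\qquad\sum_{x\in U_j}p_j(x)\le L^2 .
\end{equation}

To prove (a), apply the chain rule to $T$, taking $T\cap R$ first and then the $v_j\in T$ in order. The nodes of $R$ contribute at most $|R|L\le2n$. By \eqref{eq:green}, Lemma~\ref{lem:pred} with $U=U_j$ predicts $Y_{v_j}$ with error variance at most $2L^2g_j$. The predictor uses only nodes outside $U_j$ that the walk from $v_j$ can reach. These lie in $T$ and precede $v_j$. Since $g_j<L^7$ for $j\notin\cD$, (a) follows.

\emph{Step 3: excursions.} Fix $j\in\cD$. An \emph{excursion} is the walk from $v_j$, run until it returns to $v_j$ or \emph{fails}, by dying or leaving $U_j$. The expected number of excursions up to and including the first failure is $g_j$, so an excursion fails with probability $1/g_j$. For $x\in U_{j+1}$ let $\alpha_j(x)$ be the probability that an excursion visits $x$, and put
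\[
K_j=\{v_j\}\cup\{x\in U_{j+1}:\alpha_j(x)\ge L^{-3}\}.
\]
We need three estimates. For the first two, let $x\in K_j\setminus\{v_j\}$. The Markov property at the first visit of an excursion to $x$ gives
\begin{equation}\label{eq:e1}
\Pr(\text{the walk from $x$ dies or leaves $U_j$ before reaching $v_j$})\le L^3/g_j .
\end{equation}
The expected number of visits of one excursion to $y\in U_{j+1}$ equals $\Gamma_j(v_j,y)/g_j$, and it is at least $\alpha_j(x)\Gamma_{j+1}(x,y)$. Hence, by \eqref{eq:green},
\begin{equation}\label{eq:e2}
\Gamma_{j+1}(x,y)\le L^3p_j(y).
\end{equation}
Finally, each excursion visits $y\in U_{j+1}$ with probability $\alpha_j(y)$, and fails without visiting $y$ with probability at most $1/g_j$. Therefore $p_j(y)\ge\alpha_j(y)/[\alpha_j(y)+1/g_j]$. For $y\notin K_j$ this gives $\alpha_j(y)\le(L^{-3}+L^{-7})p_j(y)$. Summing over such $y$ and adding the probability of failure,
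\begin{equation}\label{eq:e3}
\Pr(\text{an excursion dies or leaves $K_j$})\le L^{-1}+L^{-5}+L^{-7}\le2/L .
\end{equation}

\emph{Step 4: disjointness and size.} Suppose $x\in K_i\cap K_j$ with $i<j$ in $\cD$. Then $x\in U_j\subseteq U_{i+1}$, so $x\ne v_i$, and \eqref{eq:e2} gives $\Gamma_j(x,x)\le\Gamma_{i+1}(x,x)\le L^3$. But $x\in K_j$ gives $\Gamma_j(x,x)\ge\Gamma_j(v_j,x)\ge g_jL^{-3}\ge L^4$. This is a contradiction, so the sets are disjoint.

Applying \eqref{eq:e3} to the first step of an excursion, and recalling that $B$ has zero diagonal,
\[
\sum_{x\in K_j\setminus\{v_j\}}|B_{v_jx}|\ge1-2/L>1-1/d .
\]
Each term is at most $1/d$, so there are at least $d$ terms and $|K_j|\ge m$. If there are exactly $d$, each is at least $1/d-2/L\ge1/(2d)$. Applying \eqref{eq:e3} to the second step gives $|B_{v_jx}|\,(1-\sum_{y\in K_j}|B_{xy}|)\le2/L$ for each $x\in K_j\setminus\{v_j\}$. This proves (b).

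\emph{Step 5: duplication.} For $x\in K_j\setminus\{v_j\}$, Lemma~\ref{lem:pred} with $U=U_{j+1}$ gives
\[
Y_x=c(x)\,Y_{v_j}+\sum_{z\notin U_j}c_zY_z+\xi .
\]
Here $\sum_{z\notin U_j}|c_z|\le L^3/g_j$ by \eqref{eq:e1}, and $\Var\xi\le2L^5$ by \eqref{eq:green} and \eqref{eq:e2}. With Lemma~\ref{lem:cov}(a),
\[
\Var\big(Y_x-c(x)Y_{v_j}\big)\le4L^5+\frac{2L^6}{g_j^2\,\eps}\le4L^6e^{(1-t_j)L}.
\]
This also holds for $x=v_j$, with $c(v_j)=1$. Order $K_j$ by decreasing $|c(x)|$. If $x$ precedes $y$, choose $\beta\in[-1,1]$ with $c(y)=\beta c(x)$. Then $Y_y-\beta Y_x=[Y_y-c(y)Y_{v_j}]-\beta[Y_x-c(x)Y_{v_j}]$ has variance at most four times the last bound. This proves (c).
\end{pf}

\subsection{The upper bound}

\begin{pf}[Proof of Theorem~\ref{thm:peak}(a)]
Lemma~\ref{lem:mod}(a) with $T=V$ gives
\begin{equation}\label{eq:sigma}
\sigma\le\frac1n\sum_{j\in\cD}s_j+O(\delta).
\end{equation}
Since $|\cD|\le n/m$, this proves $\sigma\le1/m+O(\delta)$.

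Apply the chain rule to $S$, in an order that agrees within each $K_j$ with that of Lemma~\ref{lem:mod}(c). Every node contributes at most $L$. Every node of $S\cap K_j$ other than the first contributes at most $(1-t_j)L+O(\ln L)$. Averaging over $S$,
\begin{equation}\label{eq:fine}
h(q)\le q-\frac1n\sum_{j\in\cD}t_j\,\psi_{|K_j|}(q)+O(\delta).
\end{equation}
Now $t_j\ge s_j$ and $|K_j|\ge m$, so \eqref{eq:sigma} gives $h(q)\le q-\sigma\psi(q)+O(\delta)$. Also $h(q)\le\sigma+1/L$ by Lemma~\ref{lem:cov}(b). Thus, uniformly in $q$,
\begin{equation}\label{eq:profile}
h(q)\le\min\{\sigma,\;q-\sigma\psi(q)\}+O(\delta),
\end{equation}
and the bound on $\chi$ follows from \eqref{eq:chi}.
\end{pf}

\subsection{Networks that attain the bound}

In the construction each hub carries a random mixture of the activities of many cliques. The hubs then act like the parity symbols of a random linear erasure code.

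\begin{pf}[Proof of Theorem~\ref{thm:peak}(b)]
Split $V$ into blocks with sizes between $\lceil L^2\rceil$ and $2\lceil L^2\rceil$, and leave distinct blocks unconnected. The profile of the whole network is the size-weighted mean of the profiles of the blocks. It therefore suffices to treat one block, of size $\nu$. Let $k=\lfloor s\nu\rfloor$. If $k=0$ then $s<L^{-2}$, and we leave the block without connections.

Otherwise form $k$ disjoint cliques of $m$ nodes, with weight $w/d$ on every internal connection. The other $\nu-mk$ nodes are hubs. For each hub $i$ and clique $j$ draw $W_{ij}$ independently and uniformly from $[0,1]$, and put $F_{ij}=W_{ij}/\sum_lW_{il}$. Connect every node of clique $j$ to hub $i$ with weight $wF_{ij}/m$. The network is admissible.

Let $\Phi$ be the $\nu\times k$ matrix whose row is the $j$th unit vector at each node of clique $j$, and is $(F_{ij})_j$ at hub $i$. Then $B\Phi=w\Phi$, so $e^{-tM}\Phi=e^{-\eps t}\Phi$. Moreover $\Phi\Phi^\T\preceq\nu I$, since its trace is at most $\nu$. Hence \eqref{eq:lyap} gives $G\succeq\Phi\Phi^\T/(\nu\eps)$. Together with Lemma~\ref{lem:cov}(b),
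\[
G\succeq\frac1{2\nu}\Big(I+\frac1\eps\Phi\Phi^\T\Big).
\]
By the Cauchy-Binet formula, any minor $D$ of $\Phi$ of order $r$ with rows in $S$ therefore satisfies
\begin{equation}\label{eq:minor}
\ln\det G_S\ge rL+2\ln|D|-\nu\ln(2\nu).
\end{equation}

For $S=V$ we may take $r=k$ and $D=1$. For a matching upper bound, note that two nodes $x,y$ of one clique satisfy $(e_x-e_y)M=(1+w/d)(e_x-e_y)$, where $e_x$ is a unit row vector. So $\Var(Y_x-Y_y)\le4$ by Lemma~\ref{lem:cov}(c). By the same lemma, a hub has variance at most $2$ given the cliques. The chain rule gives $\ln\det G\le kL+\nu\ln4$. Thus $\sigma=s+O(\delta)$ for every choice of the weights.

Now let $S$ meet $\ell$ cliques, let $N$ be $\ell$ plus the number of hubs in $S$, and put $r=\min(k,N)$. As rows choose one node of $S$ from each of these cliques, and $r-\ell$ hubs in $S$. As columns choose these cliques and $r-\ell$ others. Make the choices without reference to the weights. Up to sign, $D$ is a minor of $F$ of order $r-\ell$.

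A determinant is affine in any one entry, with a smaller minor as slope. For $W$ uniform on $[0,1]$ and any real $b$ we have $\E\ln|W+b|\ge-1-\ln2$. By induction on the order, and since the normalizing row sums are at most $k$, the mean of $\ln|D|$ over the weights is at least $-(r-\ell)(1+\ln2+\ln k)$. By \eqref{eq:minor}, the mean of $h(q)$ over the weights is at least $\nu^{-1}\E_q\min(k,N)-O(\delta)$.

Finally, $N$ is a sum of at most $\nu$ independent indicators, and $\E_qN=\nu q-k\psi(q)$. Hence
\[
\E_q\min(k,N)\ge\min\{k,\;\nu q-k\psi(q)\}-\sqrt\nu .
\]
As $\nu\ge L^2$, the mean of $\chi$ is at least $\Theta(s)-O(\delta)$, and some choice of weights achieves this. Part (a) gives the reverse inequality.
\end{pf}

\section{The structure of optimal networks}\label{sec:structure}

The two ingredients of this construction, and their proportions, are necessary.

\begin{theorem}\label{thm:structure}
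Fix $d\ge1$. Consider a sequence of admissible networks, of any sizes $n$, with $w\to1$ and $\chi\to q_*^2/2$. Then $\sigma\to\sigma_*$, and the networks contain $(\sigma_*+o(1))n$ disjoint sets of $m$ nodes, called modules, with the following properties.
\begin{enumerate}
\item[(i)] Every node of a module receives total absolute weight at least $1-4d/L$ from its own module.
\item[(ii)] For every fixed positive integer $\Delta$ and $\gamma\in(0,\frac12]$, all but $o(n)$ of the $(1-m\sigma_*+o(1))n$ other nodes receive total absolute weight greater than $\eps^\gamma$ from outside their $\Delta$ strongest afferents. In particular their in-degree exceeds $\Delta$.
\item[(iii)] For every fixed $\Delta$, all but $o(n)$ of the modules have directed paths to more than $\Delta$ nodes outside themselves.
\end{enumerate}
\end{theorem}

\begin{pf}
By Theorem~\ref{thm:peak}(a) and the uniqueness of the maximum of $\Theta$, we have $\sigma\to\sigma_*$. Put $h_*(q)=\min\{\sigma_*,q-\sigma_*\psi(q)\}$. By \eqref{eq:profile}, $h\le h_*+o(1)$ uniformly, while by \eqref{eq:chi}, $\int_0^1h\to\int_0^1h_*$. The integrals therefore converge on every subinterval. Writing $\Psi_k=\int_0^{q_*}\psi_k$, we obtain
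\begin{equation}\label{eq:tight}
\int_0^{q_*}h\to\frac{q_*^2}2-\sigma_*\Psi_m,\qquad\int_{q_*}^1h\to(1-q_*)\sigma_* .
\end{equation}

(i) Integrate \eqref{eq:fine} over $[0,q_*]$, and use \eqref{eq:tight} and \eqref{eq:sigma}:
\[
\frac1n\sum_{j\in\cD}t_j\Psi_{|K_j|}\le\sigma_*\Psi_m+o(1)\le\frac1n\sum_{j\in\cD}s_j\Psi_m+o(1).
\]
Each term on the left is at least the corresponding term on the right. Since $t_j-s_j=\min(s_j,1-s_j)$ and $\Psi_{m+1}>\Psi_m>0$, it follows that
\begin{equation}\label{eq:sums}
\frac1n\sum_{j\in\cD}s_j\to\sigma_*,\qquad\sum_{j\in\cD}\min(s_j,1-s_j)=o(n),\qquad\sum_{j:\,|K_j|>m}s_j=o(n).
\end{equation}
Let $J=\{j\in\cD:s_j\ge\frac12,\ |K_j|=m\}$, and take the $K_j$ with $j\in J$ as the modules. By \eqref{eq:sums}, $|J|/n\to\sigma_*$. Property (i) is Lemma~\ref{lem:mod}(b).

(ii) Let $E$ be the set of nodes outside the modules for which the assertion fails. For $x\in E$ let $A_x$ consist of its $\Delta$ strongest afferents, or of all of them if there are fewer. By Lemma~\ref{lem:cov}(a) and (c),
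\[
\Var\Big(Y_x-\sum_{y\in A_x}B_{xy}Y_y\Big)\le4+2\eps^{2\gamma-1}\le6e^{(1-2\gamma)L}.
\]
Apply the chain rule with the modules first, each in the order of Lemma~\ref{lem:mod}(c), followed by the other nodes in uniformly random order. With probability at least $q^{\Delta+1}/(\Delta+1)$, the set $S$ contains $x$ and $A_x$, and $x$ comes after $A_x$. Since $t_j=1$ for $j\in J$,
\[
h(q)\le q-\frac{|J|}n\psi(q)-\frac{|E|}n\,\frac{2\gamma\,q^{\Delta+1}}{\Delta+1}+O(\delta).
\]
Integrating over $[0,q_*]$ and comparing with \eqref{eq:tight} gives $|E|=o(n)$.

(iii) Let $J'\subseteq J$ index the modules for which the assertion fails. Given $S$, let $T$ be the smallest autonomous set containing it. Then $G_T$ solves \eqref{eq:lyap} for the admissible network induced on $T$, so Lemma~\ref{lem:cov}(b) gives $\ln\det G_S\le\ln\det G_T+n$. For $j\in J'$, the node $v_j$ lies outside $T$ with probability at least $(1-q)^{\Delta+m}$. By Lemma~\ref{lem:mod}(a) and \eqref{eq:sums},
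\[
h(q)\le\sigma_*-\frac{|J'|}{2n}(1-q)^{\Delta+m}+o(1).
\]
Integrating over $[q_*,1]$ and comparing with \eqref{eq:tight} gives $|J'|=o(n)$.
\end{pf}

By (i) and the cap in \eqref{eq:adm}, each module is a reciprocally connected clique whose weights have modulus $1/d+O(1/L)$. The limiting fraction of hubs is
\begin{equation}
1-m\sigma_*=\frac{(1-q_*)^m}{mq_*+(1-q_*)^m}>0 ,
\end{equation}
which is about $0.234$ for $d=1$ and $0.126$ for $d=2$. It follows from (ii) that any sequence of admissible networks with $w\to1$ and bounded in-degree has $\limsup\chi<q_*^2/2$. This includes all networks with connected components of bounded size.

\section{Example}\label{sec:example}

Take $d=1$. At weak coupling the leading term of the complexity is $\frac{n+1}{48}\sum_{i\ne j}(C_{ij}^2+C_{ij}C_{ji})$ \cite{bbb09,bbb11}. The sum is at most $2nw^2$, and disjoint reciprocal pairs of weight $w$ attain this value. We now give an explicit range of $w$ in which a hub improves on such pairs.

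Take $k$ reciprocal pairs of weight $w$, and one hub that receives weight $w/(2k)$ from each of their nodes, so that $n=2k+1$. For a pair, $G$ has determinant and diagonal entries equal to $1/(1-w^2)$. By \eqref{eq:lyap}, the covariance of the hub with any other node is $w/[2k\eps(1+\eps)]$, and its variance is $1+\lambda k+\lambda k/\eps$, where
\[
\lambda=\frac{w^2}{2k^2(1+\eps)^2}.
\]
Observing both nodes of a pair lowers this variance by $\lambda/\eps$, and observing one lowers it by $\lambda/\eps-\lambda/2$. If $u$ pairs are unobserved and $b$ are half observed, the conditional variance of the hub is therefore $1+\lambda(k+b/2+u/\eps)$. The chain rule gives the exact formula
\begin{equation}
nL\chi=\frac k6\ln\frac1{1-w^2}+\mathcal H,\qquad
\mathcal H=\int_0^1q\,\E_q\ln\Big[1+\frac{\lambda\,(b/2+u/\eps)}{1+\lambda k}\Big]dq .
\end{equation}
The network has larger $\chi$ than disjoint pairs exactly when $\mathcal H>\frac1{12}\ln[1/(1-w^2)]$.

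Let $k=4$ and $\eps\le0.005$, so that $\lambda/(1+4\lambda)>0.027$. The numbers $\omega_u=\int_0^1q\Pr_q(u\text{ pairs are unobserved})\,dq$ are $(260,132,68,28)/2520$ for $u=1,\dots,4$, and sum to $61/315$. We have
\[
\mathcal H\ge\sum_{u=1}^4\omega_u\ln\frac{0.027\,u}\eps,\qquad\frac1{12}\ln\frac1{1-w^2}\le\frac1{12}\ln\frac1{1.995\,\eps}.
\]
At $\eps=0.005$ the first bound exceeds $0.40$ and the second is less than $0.39$. The first also grows faster with $L$. The hub is thus advantageous for all $w\ge0.995$. As $w\to1$ this nine-node network has $\chi\to271/2835\approx0.0956$, which closes almost half of the gap between disjoint pairs and the optimum.

\section{Discussion}\label{sec:outro}

The relation between neural complexity and graph structure changes with the strength of coupling. At weak coupling it is governed by short cycles \cite{bbb11}. Near instability, under a bound on afferent weight, cycles are still needed to sustain slow activity, but the leading term depends on how many independent slow modes there are and on how they are distributed over the nodes.

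This explains the interior peak. Each slow mode needs a module of at least $m$ nodes whose activities are nearly copies of one another, so a network of modules alone loses a mode whenever a subsystem misses the corresponding module. Hubs can make up such losses, but they generate no slow modes of their own. Equation~\eqref{eq:qstar} gives the best division of nodes between the two roles. The duplication within modules is also what separates networks from arbitrary random systems. Setting $\psi=0$ in \eqref{eq:theta} yields the parabola $s(1-s)/2$ of Buzzi and Zambotti \cite{bz09b}, in our normalization, with maximum $1/8$. Admissible networks fall short of this value because $q_*<\frac12$.

The results have definite limits. They are asymptotic in $w$, and the error $O(\ln L/L)$ in $\chi$ decays slowly, so they do not identify the maximizer at a given moderate coupling. They use the bound on afferent weight in an essential way and do not cover spectral normalization. They exclude self-connections, with which a single node could sustain a slow mode. Nor do they force the whole network to be connected: the components must typically grow without bound, but components of order $L^2$ nodes suffice.

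Two problems remain. One is to find the smallest $w$ at which hubs become advantageous; for $d=1$ the example places it at or below $0.995$. The other is to find the best constant when the in-degree is bounded, as it was in the simulations of \cite{ste00}. Theorem~\ref{thm:structure} shows that this constant is strictly smaller than $q_*^2/2$, and Theorem~\ref{thm:paths} suggests that determining it is a problem about sparse erasure codes.

\end{document}
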